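# The computational cost of invariant causal prediction under additive shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction (ICP) finds the direct causes of a response by searching for a set of covariates whose regression model is the same in every environment. The search takes exponential time. Fast alternatives exist when the environments differ by additive shifts, but they need shifts in far more directions than identifiability does. We show that this is unavoidable. With $d$ covariates and a single mean shift, finding the causes is NP-hard under randomized reductions, even from the exact moments of an identifiable, well-conditioned and strongly faithful linear Gaussian model without hidden variables. It follows that learning a Gaussian directed acyclic graph is also NP-hard under faithfulness. Under the randomized exponential time hypothesis, we determine the complexity of ICP for shifts of rank $r$ to be $2^{\Theta(d-r)}$, up to polynomial factors. Hardness persists when the parameters are randomly perturbed and randomly shifted environments are added. In that model two environments suffice statistically, whereas polynomial-time estimators need $\Omega(d/\log d)$ environments, and $O(d)$ are enough.

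## 1 Introduction

A predictor built from the direct causes of a response remains valid when the covariates are intervened on. ICP (Peters et al., 2016) turns this property into a method for finding the causes. It takes data from several environments, such as hospitals or experimental conditions, and tests each subset of covariates for whether the conditional law of the response is the same in all of them. Two environments can be enough to single out the causes. The obstacle is that there are $2^d$ subsets.

When environments may differ arbitrarily, the search is NP-hard (Gu et al., 2025). Much of the work on efficient methods assumes instead that each environment adds a shift to the structural equations of the covariates. The causal coefficient vector then satisfies linear equations, and it can be computed quickly if the shifts span all $d$ directions. For mean shifts, this requires more than $d$ environments.

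This leaves a wide gap between what is identifiable and what is known to be computable. Is there an efficient algorithm under additive shifts whenever ICP identifies the causes? Does it help to assume faithfulness, or generic parameters? If it does not, how many environments does an efficient method need?

**Our contributions:** First, we prove hardness for two environments that differ by one mean shift. The hard models are strongly faithful, have positive edge weights, and can be learned from polynomially many samples by exhaustive search. Under the randomized exponential time hypothesis, no subexponential-time algorithm can name one cause with a fixed positive probability. The same construction shows that the Markov equivalence class of a faithful Gaussian model is hard to compute from its exact covariance matrix. Second, we give an algorithm that computes the population output of ICP in time $2^{d-r}$ times a polynomial, where $r$ is the rank of the shifts. Its exponent is optimal up to a constant factor. Third, we show that hardness survives random perturbation of the model together with $o(d/\log d)$ additional random environments. All lower bounds apply to arbitrary algorithms, including those that do not use conditional independence tests.

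Section 2 discusses earlier work. Section 3 gives the model, the complexity assumptions and a small example. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Related work

**Invariance-based methods:** ICP and environment invariant least squares (Fan et al., 2024) search over subsets. Zhang, Mazumder and Taeb (2026) approach invariant prediction by convex mixed-integer programming.

Under additive shifts, the causal Dantzig (Rothenhäusler et al., 2019) inverts a difference of Gram matrices. The main guarantee of Wang et al. (2024) asks that a weighted difference of the second moments of the shifts be positive definite. Both conditions require shifts in all directions. With fewer directions, anchor regression (Rothenhäusler et al., 2021) and mean matching (Chen and Bühlmann, 2021) efficiently give predictors that are robust within the span of the observed shifts. These predictors are generally not causal. Our algorithm begins with the linear constraints used in these papers.

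The closest lower bound is due to Gu et al. (2025). They prove that detecting a nontrivial invariant set is NP-hard for two environments, also under an identifiability promise, and deduce limits on efficient estimation. Their reduction chooses the two covariance matrices freely and does not impose faithfulness. In our models the two environments have the same covariance matrix and differ only in their intercepts.

**Complexity of structure learning:** Under faithfulness, the PC algorithm (Spirtes et al., 2000) and greedy equivalence search (Chickering, 2002) recover the Markov equivalence class, with exponential worst-case cost. Chickering et al. (2004) prove that large-sample structure learning is NP-hard. Their distributions are marginals of discrete models with hidden variables, and are not promised to be faithful to a graph on the observed variables.

For faithful models, exponential lower bounds are known on the number of conditional independence queries (Mokhtarian et al., 2021; Zhang, Shiragur and Uhler, 2024). They do not apply to an algorithm that reads the covariance matrix. The distinction matters: with equal noise variances, such an algorithm succeeds in polynomial time (Chen et al., 2019). To our knowledge, no hardness result for general algorithms was known for faithful Gaussian models.

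**Proof techniques:** We use the conflict graph of partial assignments (Feige et al., 1996). Gu et al. (2025) also place such a graph in a covariance matrix. Detecting a vanishing principal minor of an arbitrary matrix is NP-complete (Chandrasekaran et al., 1982). Here we need one partial covariance to vanish while all the exponentially many others stay bounded away from zero. Hardness of approximating witnesses was studied by Feige et al. (2000), and our perturbation model follows the smoothed analysis of Spielman and Teng (2004). Our branching rule uses the sign property of matrices with positive principal minors (Fiedler and Pták, 1962).

## 3 Preliminaries and problem setup

### 3.1 Background on linear structural causal models

We write $\|\cdot\|$ for the Euclidean and operator norms. For a positive definite matrix $\Sigma$ and indices $i,j\notin K$, the partial covariance is

$$\sigma_{ij\mid K}=\Sigma_{ij}-\Sigma_{iK}\Sigma_{KK}^{-1}\Sigma_{Kj},$$

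and the partial correlation is $\sigma_{ij\mid K}/\sqrt{\sigma_{ii\mid K}\sigma_{jj\mid K}}$.

A linear structural causal model (SCM) has the form $V=BV+\varepsilon$, with uncorrelated noise coordinates. Its graph has an edge $j\to i$ when $B_{ij}\ne0$, and is a directed acyclic graph (DAG). We use three standard facts (Spirtes et al., 2000; Verma and Pearl, 1990).

- **(F1)** If $K$ d-separates $i$ and $j$, then $\sigma_{ij\mid K}=0$.
- **(F2)** For any ordering of the variables, regressing each on its predecessors gives the unique linear SCM with that ordering and covariance $\Sigma$. For a predecessor $j$ of $i$, the weight is $B_{ij}=\sigma_{ij\mid K}/\sigma_{jj\mid K}$, where $K$ consists of the other predecessors of $i$.
- **(F3)** Two DAGs have the same d-separations, or are *Markov equivalent*, exactly when they have the same adjacencies and v-structures.

The matrix $\Sigma$ is *$\lambda$-strongly faithful* to a DAG if every partial correlation that (F1) does not force to vanish has absolute value at least $\lambda$ (Zhang and Spirtes, 2003; Uhler et al., 2013).

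### 3.2 Problem setup

Let $Z=(X,Y)$, with covariates $X\in\mathbb R^d$ and response $Y\in\mathbb R$.

**Assumption 1 (additive shifts).** In environment $e\in\{0,\dots,M\}$,

$$Z=BZ+\varepsilon+\delta_e,\qquad \varepsilon\sim\mathcal N(0,\Omega).$$

The graph of $B$ is acyclic, and $\Omega$ is diagonal and positive definite. Each shift $\delta_e$ is a possibly degenerate Gaussian vector, independent of $\varepsilon$, whose $Y$ coordinate is zero. The reference environment has $\delta_0=0$.

A *mean shift* is a deterministic shift $\delta_e=a_e$. The causal coefficient vector $\beta^*\in\mathbb R^d$ consists of the weights $B_{Yi}$, and its support $S^*$ is the set of parents of $Y$. A set $S\subseteq[d]$ is *invariant* if the conditional law of $Y$ given $X_S$ is the same in all environments. The set $S^*$ is always invariant. The population output of ICP is the intersection $S_{\rm ICP}$ of all invariant sets.

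Let $\mu_e$ and $C_e$ be the mean and covariance of $Z$ in environment $e$, and put $C=C_0$. Let $U$ be the span of the vectors $\mu_e$ and the columns of the matrices $C_e-C$. The *rank of the shifts* is $r=\dim U$. For mean shifts, it is the dimension of the span of $a_1,\dots,a_M$. Define

$$\mathcal L=\{\beta\in\mathbb R^d:\ (-\beta,1)\perp U\}.$$

Write $\beta^S$ for the regression coefficient $C_{SS}^{-1}C_{SY}$, extended by zeros outside $S$. Lemma 6 shows that $S$ is invariant exactly when $\beta^S\in\mathcal L$.

For a single mean shift $a$, write $\mu=\mu_1$ and encode the environment by a uniform sign $A\in\{-1,1\}$. The *augmented graph* adds an edge $A\to X_i$ whenever $a_i\ne0$. The covariance of $(A,Z)$ is

$$\Sigma=\begin{pmatrix}1&\mu^\top/2\\ \mu/2&C+\mu\mu^\top/4\end{pmatrix}.\tag{1}$$

This matrix determines the distributions of both environments.

### 3.3 Complexity assumptions

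We use either $\mathrm{NP}\ne\mathrm{RP}$ or the *randomized exponential time hypothesis* (rETH). The latter states that, for some $s>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{sv})$.

Algorithms may be randomized, and must succeed with probability at least $2/3$ unless we specify otherwise. A lower bound means that every algorithm within the time limit fails on some instance for infinitely many $d$. In lower bounds based on samples, an algorithm reads polynomially many bits of each observation.

### 3.4 A simple motivating example

Take standard Gaussian noises and, for $e\in\{0,1\}$,

$$X_1=\varepsilon_1+e,\qquad Y=X_1+\varepsilon_Y,\qquad X_2=Y+\varepsilon_2+e.$$

Here $\mathcal L$ is the line $\beta_1+2\beta_2=1$. Least squares on this line gives $(1/3,1/3)$, which weights the cause and the effect equally. The four subset regressions are

$$\beta^\emptyset=(0,0),\quad\beta^{\{1\}}=(1,0),\quad\beta^{\{2\}}=(0,2/3),\quad\beta^{\{1,2\}}=(1/2,1/2).$$

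Only the causal one lies on $\mathcal L$.

The example separates two kinds of information. Membership in $\mathcal L$ is linear and leaves $d-r$ degrees of freedom. Being a subset regression can remove the remaining freedom, but is a combinatorial condition. We ask three questions about its cost.

1. Can it be exploited efficiently in an identifiable and strongly faithful model?
2. How does the cost depend on $r$?
3. Does the difficulty disappear with random parameters and additional random environments?

## 4 The complexity of invariant causal prediction

The three subsections answer these questions in order.

### 4.1 Hardness with a single mean shift

The next assumption collects conditions that favor the learner.

**Assumption 2 (regular model with constant $\gamma$).** Assumption 1 holds with $M=1$ and a mean shift $a$. In addition:

1. The matrix $\Sigma$ in (1) has its spectrum in $[1/2,2]$ and is $(\gamma/d^2)$-strongly faithful to the augmented graph.
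2. All edge weights are positive, and $a_i>0$ for every covariate $i$.
3. $S^*$ is the only invariant set, and $\|\beta^*\|\ge\gamma$.

Under Assumption 2, exhaustive search finds $S^*$ from $O(d^5/\gamma^2)$ samples (Appendix C.1). We call a nonzero vector $\hat\beta$ *$\eta$-correlated* with $\beta^*$ if $|\langle\hat\beta,\beta^*\rangle|\ge\eta\|\hat\beta\|\|\beta^*\|$.

**Theorem 1.** *Consider algorithms that receive the exact matrix $\Sigma$ of a model satisfying Assumption 2. Its entries are rational numbers with $O(\log d)$ bits.*

*(a) There is $\gamma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $S^*$.*

*(b) Assume rETH. For every $\eta\in(0,1)$ there are $\gamma,c>0$ such that no algorithm with running time $2^{cd}$ achieves either of the following:*

- *it names one parent of $Y$ with probability at least $\eta$;*
- *it outputs a vector that is $\eta$-correlated with $\beta^*$ with probability at least $2^{-cd}$.*

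Appendix A proves Theorem 1. Since samples can be simulated from $\Sigma$, the theorem also covers algorithms that work with data.

Part (b) has two statistical consequences. Suppose an efficient procedure has the error guarantee of ICP, meaning that it returns a subset of $S^*$ with probability at least $1-\alpha_0$. Then, on some regular models, it returns a nonempty set with probability less than $\alpha_0+\eta$. Its power is essentially its level. Also, a vector that is not $\eta$-correlated satisfies $\|\hat\beta-\beta^*\|^2\ge(1-\eta^2)\|\beta^*\|^2$. In the worst case, efficient estimators are thus essentially no better than the zero vector.

The construction gives every pair of variables other than $(A,Y)$ a covariance too large for conditioning to cancel. For the pair $(A,Y)$, cancellation occurs exactly when the conditioning set is an independent set of a prescribed size in a given graph. If that set is unique, precisely one partial covariance vanishes. This is the pattern of a complete DAG with one edge removed.

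Treating $A$ as a Gaussian variable gives a result about observational causal discovery.

**Corollary 2.** *There are $\gamma,c>0$ with the following property. Consider algorithms that receive the exact covariance matrix of a $p$-variate Gaussian distribution. The matrix is promised to have its spectrum in $[1/2,2]$ and to be $(\gamma/p^2)$-strongly faithful to a DAG on the $p$ variables.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides whether two given variables are adjacent.*

*(b) Under rETH, no algorithm finds a Markov equivalent DAG in time $2^{cp}$.*

*(c) Under rETH, if $\kappa(p)/\log p\to\infty$, no polynomial-time algorithm finds a Markov equivalent DAG even when all in-degrees are at most $\kappa(p)$.*

The proof is in Appendix A.5. Mokhtarian et al. (2021) learn a faithful DAG of maximum in-degree $\kappa$ with $O(p^2+p\kappa^22^\kappa)$ conditional independence tests. By Corollary 2, access to the full covariance matrix cannot remove the exponential dependence on $\kappa$.

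### 4.2 An optimal algorithm for shifts of arbitrary rank

Each additional direction of shift halves the size of the search.

**Theorem 3.** *Under Assumption 1, there are at most $2^{d-r}$ distinct vectors $\beta^S$ with $S$ invariant. Given the exact rational moments $(\mu_e,C_e)_{e\le M}$, a deterministic algorithm lists these vectors and computes $S_{\rm ICP}$ in time $2^{d-r}$ times a polynomial in the input length.*

**Corollary 4.** *The set $S_{\rm ICP}$ is computable in polynomial time when $d-r=O(\log d)$. Under rETH, it is not computable in time $2^{o(d-r)}$ times a polynomial. Nor is it computable in polynomial time on the class $d-r\le\kappa(d)$ if $\kappa(d)/\log d\to\infty$. Both lower bounds hold with two environments and $S_{\rm ICP}=S^*$.*

Appendix B proves both statements. They show that, in the worst case, the full-rank requirement of existing efficient methods can be relaxed by logarithmically many directions and no further.

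### 4.3 Random parameters and random environments

The models of Theorem 1 have carefully chosen parameters. We now randomize them and supply more environments.

Start from a *base model* satisfying Assumption 2, and fix its causal ordering. By (F2), $C$ determines $B$ and $\Omega$. The requirement $a_Y=0$ gives $\mu_Y=\beta^{*\top}\mu_X$, and then $a=(I-B)\mu$. Thus $(C,\mu_X)$ is a smooth system of coordinates for all models with this ordering.

**Assumption 3 (randomized model).** The data are generated in three steps.

1. Independent uniform noise on $[-d^{-4},d^{-4}]$ is added to each entry of $\mu_X$ and to each entry of the symmetric matrix $C$ on or above the diagonal. The resulting $(B,\Omega,a)$ defines environments $0$ and $1$.
2. Each environment $e=2,\dots,M$ receives a mean shift with independent coordinates $a_{e,i}\sim\mathcal N(0,\tau^2\Omega_{ii})$ for $i\in[d]$, and $a_{e,Y}=0$.
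3. The learner observes $n$ independent samples from each environment.

The quantities $M$, $n$ and $\tau$ are polynomial-time computable functions of $d$.

After the first step, the edge weights, noise variances and shift have a joint density. The model therefore avoids any given null set of exceptional parameters.

**Theorem 5.** *Assume rETH and let $\eta\in(0,1)$. There are $\gamma,c,K>0$ and an infinite family of base models for which the following hold under Assumption 3.*

*(a) For large $d$, environments $0$ and $1$ always satisfy Assumption 2. If $n\ge Kd^5$, exhaustive search on these two environments finds $S^*$ with probability $1-e^{-\Omega(d)}$.*

*(b) Suppose that*

$$\log_2(Mn)+M\log_2(1+n\tau^2)\le cd.\tag{2}$$

*Then no algorithm with running time $2^{cd}$ outputs, for every base model, a vector that is $\eta$-correlated with $\beta^*$ with probability at least $2^{-cd}$. The probability includes all three steps of Assumption 3.*

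*(c) If $M=2d+1$ and $n\tau^2\ge K$, least squares on the sample means of the environments achieves $\|\hat\beta-\beta^*\|\le K/\sqrt{n\tau^2}$ with probability $1-e^{-\Omega(d)}$.*

Appendix C contains the proof. For polynomially bounded $n$ and $\tau$, efficient estimation needs $\Omega(d/\log d)$ environments. When $n\tau^2$ is a sufficiently large constant, the two bounds match and the required number is $\Theta(d)$. The reason for (b) is that a random environment reveals only one noisy linear equation about $\beta^*$. A reduction can guess these equations at a cost of $\sqrt{1+n\tau^2}$ per environment.

| Setting | Upper bound | Lower bound under rETH |
|---|---|---|
| One mean shift, regular model | time $2^{d}$ | time $2^{\Omega(d)}$ |
| Shifts of rank $r$ | time $2^{d-r}$ | time $2^{\Omega(d-r)}$ |
| Randomized model, polynomial time | $O(d)$ environments | $\Omega(d/\log d)$ environments |

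*Table 1: Summary of the results. Polynomial factors in running times are omitted.*

## 5 Discussion

Under additive shifts, the worst-case cost of ICP is exponential in the number of directions that the shifts leave untouched. Identifiability, strong faithfulness and small random perturbations do not remove this cost. Additional environments can therefore be necessary for computation even when two already identify the causes.

Several questions remain. Our hard models contain a dense subgraph and have Gaussian noise, so they do not limit methods that exploit sparsity or non-Gaussianity. Theorem 3 is a population result, and we do not give a version with polynomial sample complexity. Theorem 5 leaves a logarithmic gap when $n\tau^2$ grows polynomially. Finally, we have not optimized the strong faithfulness level $d^{-2}$ or the perturbation radius $d^{-4}$.

## Appendix A. Proofs related to Theorem 1

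### A.1 Invariant sets

**Lemma 6.** *Under Assumption 1, $S$ is invariant if and only if $\beta^S\in\mathcal L$. For a single mean shift, this is equivalent to $\sigma_{AY\mid S}=0$.*

*Proof.* Put $v=(-\beta^S,1)$. In environment $0$, the residual $v^\top Z$ is centered, Gaussian and independent of $X_S$. If $S$ is invariant, the residual has the same law in every environment. Hence $v^\top\mu_e=0$ and $v^\top(C_e-C)v=0$. The matrix

$$C_e-C=(I-B)^{-1}\operatorname{Cov}(\delta_e)(I-B)^{-\top}$$

is positive semidefinite, so $(C_e-C)v=0$. Thus $v\perp U$.

Conversely, suppose $v\perp U$. In every environment, the residual then has mean zero, variance $v^\top Cv$ and zero covariance with $X_S$. Joint Gaussianity gives invariance.

For a single mean shift, regress $Y$ on $(X_S,A)$. The coefficient of $X_S$ is $C_{SS}^{-1}C_{SY}$, and that of $A$ is $v^\top\mu/2$. The latter also equals $\sigma_{AY\mid S}/\sigma_{AA\mid S}$. ∎

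### A.2 From a graph to a faithful model

Let $G$ be a graph on $[d]$ with adjacency matrix $W$ and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $1\le k\le d$, and set

$$\alpha=\frac1{\lceil\sqrt{512\Delta d}\,\rceil},\qquad\theta=32\alpha^2,\qquad\phi(x)=\frac{x}{1+\theta x}.$$

Then

$$\frac1{1024\Delta d}\le\alpha^2\le\frac1{512\Delta d},\qquad\theta\Delta d\le\frac1{16}.\tag{3}$$

Define a symmetric matrix indexed by $(A,X,Y)$ through

$$\begin{gathered}\Sigma_{XX}=I+\theta\mathbf 1\mathbf 1^\top-\tfrac\theta2W,\qquad\Sigma_{XA}=\Sigma_{XY}=\alpha\mathbf 1,\\ \Sigma_{AA}=\Sigma_{YY}=1,\qquad\Sigma_{AY}=\alpha^2\phi(k).\end{gathered}\tag{4}$$

For fixed $\Delta$, its entries are rationals with $O(\log d)$ bits.

**Lemma 7.** *The matrix (4) satisfies $\|\Sigma-I\|\le1/8$. For every admissible conditioning set:*

1. *$\sigma_{ij\mid K}\ge8\alpha^2$ for distinct covariates $i,j$.*
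2. *$\sigma_{iA\mid K}$ and $\sigma_{iY\mid K}$ lie in $[3\alpha/4,5\alpha/4]$ for every covariate $i$.*
3. *$\sigma_{AY\mid S}=0$ if $S$ is an independent set of $G$ of size $k$. Otherwise $|\sigma_{AY\mid S}|\ge16\alpha^4$.*

*Proof.* By (3), $\Sigma_{AY}\le d\alpha^2\le1/512$. Therefore

$$\|\Sigma-I\|_F^2\le d^2\theta^2+4d\alpha^2+\frac2{512^2}\le\frac1{256}+\frac1{128}+\frac2{512^2}<\frac1{64}.$$

In particular, $\|\Sigma_{KK}^{-1}\|\le2$ for every $K$.

The off-diagonal part of a covariate's row has squared norm at most $d\theta^2+2\alpha^2\le4\alpha^2$. For the rows of $A$ and $Y$, the corresponding bound is $d\alpha^2+512^{-2}\le1/256$. By Cauchy–Schwarz, conditioning changes the covariance of two covariates by at most $2(2\alpha)^2=8\alpha^2$. Their marginal covariance is at least $\theta/2=16\alpha^2$, which proves item 1. Conditioning changes $\Sigma_{iA}$ or $\Sigma_{iY}$ by at most $2\cdot2\alpha\cdot\frac1{16}=\alpha/4$, which proves item 2.

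For item 3, put $m_S=\mathbf 1^\top(I-\tfrac\theta2W_{SS})^{-1}\mathbf 1$, with $m_\emptyset=0$. The Sherman–Morrison formula gives $\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1=\phi(m_S)$, so

$$\sigma_{AY\mid S}=\alpha^2\bigl(\phi(k)-\phi(m_S)\bigr).\tag{5}$$

Let $e(S)$ be the number of edges within $S$. For $j\ge1$, the walk count $\mathbf 1^\top W_{SS}^j\mathbf 1$ lies between $0$ and $2e(S)\Delta^{j-1}$, and it equals $2e(S)$ when $j=1$. The Neumann series therefore gives

$$|S|+\theta e(S)\le m_S\le|S|+2\theta e(S)\le|S|+\tfrac1{16}.$$

If $S$ is independent and $|S|=k$, then $m_S=k$. If $|S|=k$ and $e(S)\ge1$, then $m_S-k\ge\theta$. If $|S|\ne k$, then $|m_S-k|\ge15/16\ge\theta$. Finally, $\phi'\ge1/2$ on $[0,d+1]$. In the last two cases, (5) thus has absolute value at least $\alpha^2\theta/2=16\alpha^4$. ∎

For an integer $t\ge1$, put $\Delta_t=(6t+1)8^t$. Call $(G,k)$ a *$t$-instance* if:

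- its $d$ vertices are partitioned into $k$ cliques of size at most $8^t$;
- its maximum degree is at most $\Delta_t$;
- it has exactly one independent set of size $k$.

We call this independent set the *solution*. Note that $k\le d\le8^tk$.

**Lemma 8.** *For a $t$-instance, the matrix (4) with $\Delta=\Delta_t$ is the matrix (1) of a model satisfying Assumption 2 with $\gamma=2^{-18}\Delta_t^{-2}$. Its parent set $S^*$ is the solution, and*

$$\alpha/2\le\beta_i^*\le2\alpha\qquad(i\in S^*).\tag{6}$$

*Its augmented graph is complete except for the missing edge between $A$ and $Y$.*

*Proof.* Let $S$ be the solution. Order the variables as $A$, then $X_S$, then $Y$, then the remaining covariates, and apply (F2). By Lemma 7, the weight from $A$ to $Y$ is zero and every other weight allowed by the ordering is positive.

Let $B$ and $\Omega$ be the parts of this SCM that concern $Z$, and let $a$ be twice the vector of weights leaving $A$. Then $a_Y=0$, and the resulting two-environment model has matrix (1) equal to (4). Its parent set is $S$. By Lemmas 6 and 7, $S$ is its only invariant set.

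The parents of $Y$ d-separate it from its nondescendant $A$. Every other partial covariance has absolute value at least $16\alpha^4$, and all conditional variances lie in $[7/8,9/8]$. The corresponding partial correlations are therefore at least $4\alpha^4\ge\gamma/d^2$ in absolute value.

By (F2) and Lemma 7, the nonzero entries of $\beta^*$ lie in $[2\alpha/3,10\alpha/7]$. This gives (6), and

$$\|\beta^*\|^2\ge k\alpha^2/4\ge2^{-12}8^{-t}\Delta_t^{-1}\ge\gamma^2.\qquad∎$$

### A.3 Hardness of the graph problem

We use three published results. A 3-CNF formula has at most three literals per clause.

- If a randomized polynomial-time algorithm decides satisfiability for 3-CNF formulas with at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$. This is the theorem of Valiant and Vazirani (1986), combined with the standard solution-preserving reduction to 3-CNF.
- Under rETH, there is $s'>0$ such that the same promise problem on $v$ variables has no randomized algorithm with running time $O(2^{s'v})$ (Calabro et al., 2008).
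- For every $\xi>0$ there is $b$ such that a 3-CNF formula on $v$ variables can be rewritten, in time $2^{\xi v}\operatorname{poly}(v)$, as a disjunction of at most $2^{\xi v}$ 3-CNF formulas on those variables, each with at most $bv$ clauses (Impagliazzo et al., 2001).

Call a 3-CNF formula *thin* if each variable occurs in at most three clauses. Any 3-CNF formula can be made thin by giving each occurrence its own copy of the variable and joining the copies by a cycle of implications. This multiplies the number of clauses by at most four. It preserves the number of satisfying assignments of the variables that occur.

Under rETH, it follows that there is $s>0$ with this property:

> $(\ast)$ No randomized algorithm finds the satisfying assignment of every uniquely satisfiable thin formula with $m$ clauses in time $O(2^{sm})$.

Indeed, suppose such an algorithm existed for every $s$. Sparsify a formula with at most one satisfying assignment, make each disjunct thin, run the algorithm with a time limit, and verify its answers. This decides satisfiability in time $2^{(\xi+4sb)v}\operatorname{poly}(v)$. Choosing first $\xi$ and then $s$ small contradicts the second result.

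Given a thin formula with $m$ clauses, divide the clauses into $k=\lceil m/t\rceil$ groups of at most $t$. For each group, create a vertex for every assignment of its variables that satisfies its clauses. Join two vertices if they disagree on a variable.

Each group gives a clique of size at most $8^t$ and shares variables with at most $6t$ other groups. The maximum degree is therefore at most $\Delta_t$. Independent sets of size $k$ correspond bijectively to satisfying assignments. A uniquely satisfiable thin formula thus gives a $t$-instance.

**Lemma 9.** *Assume rETH and let $\eta\in(0,1)$. There are $t$ and $c_0>0$ such that no algorithm with running time $O(2^{c_0d})$ achieves either of the following on all sufficiently large $t$-instances, where $S^*$ denotes the solution.*

1. *With probability at least $\eta$, it outputs a vertex of $S^*$.*
2. *With probability at least $2^{-c_0d}$, it outputs a set $\Lambda$ satisfying*

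$$|\Lambda|\le4k/\eta^2,\qquad|\Lambda\cap S^*|\ge\eta^2k/64.\tag{7}$$

*Proof.* Take $t>321/(s\eta^4)$ and $c_0=8^{-t}$, so that $c_0d\le k$ on every $t$-instance. Suppose such an algorithm exists. Convert a uniquely satisfiable thin formula with $m$ clauses into a $t$-instance with $k_0=\lceil m/t\rceil$ cliques.

If $T\subsetneq S^*$, deleting $T$ and all its neighbors leaves a $t$-instance with $k-|T|$ cliques and solution $S^*\setminus T$. The solution is unique because any other one could be extended by $T$.

A *trial* repeats the following round. Run the algorithm with its time limit. In case 1, let $T$ consist of the returned vertex. In case 2, let $T$ be a uniformly random subset of $\Lambda$. Abort if $T$ is empty or is not independent. Otherwise record $T$, delete it and its neighbors, and reduce $k$ by $|T|$. Once the graph has constant size, finish by exhaustive search and verify the assembled solution. A trial takes time $2^{k_0}\operatorname{poly}(m)$.

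In case 1, a trial succeeds with probability at least $\eta^{k_0}$.

In case 2, consider a round on a $t$-instance with parameter $k$. With probability at least $2^{-k}2^{-4k/\eta^2}\ge2^{-5k/\eta^2}$, condition (7) holds and $T=\Lambda\cap S^*$. The parameter then falls to at most $(1-\eta^2/64)k$. By induction on $k$, the remaining rounds, including this one, all succeed with probability at least $2^{-320k/\eta^4}$, because

$$\frac5{\eta^2}+\frac{320}{\eta^4}\Bigl(1-\frac{\eta^2}{64}\Bigr)=\frac{320}{\eta^4}.$$

In either case, $O(2^{320k_0/\eta^4})$ trials find the solution with probability at least $2/3$. The total time is $2^{321k_0/\eta^4}\operatorname{poly}(m)=O(2^{sm})$, contradicting $(\ast)$. ∎

**Lemma 10.** *Suppose that $\beta^*$ has support $S^*$ of size $k$ and satisfies (6). If $\hat\beta$ is $\eta$-correlated with $\beta^*$, then*

$$\Lambda=\{i:\ \hat\beta_i^2\ge\eta^2\|\hat\beta\|^2/(4k)\}$$

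*satisfies (7).*

*Proof.* Normalize $\|\hat\beta\|=1$. The bound on $|\Lambda|$ is immediate. Since $\|\hat\beta_{S^*\setminus\Lambda}\|\le\eta/2$,

$$\eta\|\beta^*\|\le|\langle\hat\beta,\beta^*\rangle|\le\|\beta^*_\Lambda\|+\tfrac\eta2\|\beta^*\|.$$

By (6), it follows that $4\alpha^2|\Lambda\cap S^*|\ge\|\beta^*_\Lambda\|^2\ge\eta^2k\alpha^2/16$. ∎

### A.4 Proof of Theorem 1

The matrix (4) is computed from $(G,k)$ in polynomial time, without knowledge of the solution.

For (a), take a 3-CNF formula with at most one satisfying assignment. Make it thin and form its graph with $t=1$. Run the supposed algorithm on (4) with a time limit, and check whether the output is an independent set of size $k$. If the formula is satisfiable, Lemma 8 shows that the check succeeds with probability at least $2/3$. Otherwise it never succeeds. Hence $\mathrm{NP}=\mathrm{RP}$.

For (b), take $t$ and $c_0$ from Lemma 9, take $\gamma$ from Lemma 8, and put $c=c_0/2$. An algorithm that names a parent contradicts item 1 of Lemma 9. An algorithm that returns an $\eta$-correlated vector contradicts item 2, by Lemma 10. ∎

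### A.5 Proof of Corollary 2

Regard (4) as the covariance of a Gaussian vector with $p=d+2$ coordinates.

For (a), use the graph from the proof of Theorem 1(a). If the formula is satisfiable, Lemma 8 gives strong faithfulness to a DAG in which $A$ and $Y$ are nonadjacent. If it is unsatisfiable, Lemma 7 bounds every partial correlation below by $4\alpha^4$ in absolute value. By (F2), the matrix is then strongly faithful to a complete DAG. Deciding this one adjacency therefore decides satisfiability.

For (b), use the $t$-instances of Lemma 9 with $\eta=1/2$. In the DAG of Lemma 8, $A\to X_i\leftarrow Y$ is a v-structure exactly when $i\notin S^*$. By (F3), every Markov equivalent DAG reveals $S^*$. Finding one in time $2^{c_0p/2}$ would contradict Lemma 9.

For (c), fix $\xi>0$ and add independent standard Gaussian variables until $p=\lceil2^{\xi d}\rceil$. The promises are preserved. For large $d$, all in-degrees are at most $d+1\le\kappa(p)$. A polynomial-time algorithm would find $S^*$ in time $2^{O(\xi d)}$, which contradicts Lemma 9 for small $\xi$.

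Finally, take $\gamma$ to be the smaller of the two constants used. ∎

## Appendix B. Proofs related to Theorem 3

### B.1 Proof of Theorem 3

The space $U^\perp$ has dimension $d+1-r$ and contains $(-\beta^*,1)$. Hence $\mathcal L$ is a nonempty affine space of dimension $d-r$.

Put $w(\beta)=C_{XY}-C_{XX}\beta$. A vector $\beta$ is a subset regression if and only if

$$\beta_i\,w_i(\beta)=0\qquad\text{for all }i\in[d].\tag{8}$$

Indeed, $\beta^S$ vanishes outside $S$, and $w(\beta^S)$ vanishes on $S$. Conversely, (8) gives the normal equations on the support of $\beta$. By Lemma 6, we must list the points of $\mathcal L$ that satisfy (8).

Start with $\mathcal V=\mathcal L$ and proceed recursively.

1. If $\mathcal V$ is a point, output it if it satisfies (8).
2. Otherwise choose a nonzero direction $h$ of $\mathcal V$. Since $h^\top C_{XX}h>0$, there is an index $i$ with $h_i(C_{XX}h)_i>0$. Recurse on $\mathcal V\cap\{\beta_i=0\}$ and on $\mathcal V\cap\{w_i(\beta)=0\}$.

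Both $\beta_i$ and $w_i(\beta)$ vary along $h$. Each of the two sections is therefore nonempty and has dimension $\dim\mathcal V-1$. Every solution of (8) in $\mathcal V$ lies in one of them. The recursion thus has $2^{d-r}$ leaves and finds every solution.

Each affine space is described by the equations of $\mathcal L$ and at most $d$ equations of the form $\beta_i=0$ or $w_i(\beta)=0$. Their coefficients come directly from the input, so each node takes polynomial time in the bit model.

If $S$ is invariant, the support of $\beta^S$ is a subset of $S$ with the same regression vector. It is also invariant, by Lemma 6. Hence $S_{\rm ICP}$ is the intersection of the supports of the listed vectors. ∎

### B.2 Proof of Corollary 4

The upper bound follows from Theorem 3. The first lower bound follows from Theorem 1(b) with $\eta=1/2$, since those models have $r=1$ and $S_{\rm ICP}=S^*$.

For the second, take one of these models, with $d_0$ covariates. Add isolated standard Gaussian covariates until $d=\lceil2^{\xi d_0}\rceil$. In environment $1$, shift each added covariate by an independent standard Gaussian variable. Then $r=1+d-d_0$, so $d-r=d_0-1\le\kappa(d)$ for large $d_0$.

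The added covariates have coefficient zero in every subset regression, so $S_{\rm ICP}$ is unchanged. A polynomial-time algorithm would find it in time $2^{O(\xi d_0)}$. This contradicts Theorem 1(b) for small $\xi$. ∎

## Appendix C. Proof of Theorem 5

Take $t$ and $c_0$ from Lemma 9. The base models are those that Lemma 8 assigns to sufficiently large $t$-instances. Write $\Sigma^\circ$ for the matrix (4), and $\Sigma$ for the matrix (1) after perturbation.

We use two estimates. First, if $\Sigma$ and $\Sigma'$ have their spectra in $[1/4,4]$, then

$$|\sigma_{ij\mid K}-\sigma'_{ij\mid K}|\le256\,\|\Sigma-\Sigma'\|.\tag{9}$$

To see this, obtain the conditional covariance by taking a principal submatrix, inverting, taking a principal submatrix, and inverting again. Each step preserves the spectral bounds, and inversion is $16$-Lipschitz on such matrices.

Second, for $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35).

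### C.1 Regularity and exhaustive search

The perturbation changes $C$ and $\mu_X$ by $O(d^{-3})$ in norm. The predecessors of $Y$ are $S^*$, so

$$\mu_Y=C_{YS^*}C_{S^*S^*}^{-1}\mu_{S^*}.$$

All three factors have bounded norm. Thus $\mu_Y$ also changes by $O(d^{-3})$, and

$$\|\Sigma-\Sigma^\circ\|=O(d^{-3})=o(\alpha^4).$$

The identity $\sigma_{AY\mid S^*}=0$ holds by construction. By (9), for large $d$ every other partial covariance keeps its sign and has absolute value at least $8\alpha^4$. Moreover, $\|\Sigma-I\|\le1/4$. Hence these partial correlations are at least $4\alpha^4$ in absolute value, the weights and shifts remain positive, and (6) still holds. Assumption 2 follows with the constant of Lemma 8.

Now consider any model satisfying Assumption 2. By Lemma 6 and strong faithfulness, $|\sigma_{AY\mid S}|\ge\gamma/(2d^2)$ for every $S\ne S^*$. Estimate $C$ from environment $0$ and $\mu$ from environment $1$, and substitute the estimates in (1). The Gaussian singular value bound gives $\|\hat\Sigma-\Sigma\|=O(\sqrt{d/n})$ with probability $1-e^{-\Omega(d)}$. By (9), if $n$ is at least a sufficiently large multiple of $d^5/\gamma^2$, then $S^*$ is the unique minimizer of $|\hat\sigma_{AY\mid S}|$. This proves (a).

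### C.2 The lower bound

Given a $t$-instance, we simulate data without knowing its solution. Compute $\Sigma^\circ$, extract $(C,\mu_X)$ through (1), and perturb them as in Assumption 3. Then draw $n$ Gaussian samples with covariance $C$ in each environment, with the following means:

- in environment $0$, the mean is zero;
- in environment $1$, the mean is $(\mu_X,\zeta)$, where $\zeta\sim\mathcal N(0,1)$;
- in each environment $e\ge2$, the mean is an independent draw from $\mathcal N(0,\tau^2C)$.

Let $Q$ be the law of these data, and let $P$ be their law under Assumption 3. We bound $dP/dQ$ conditionally on the perturbation, which has the same law in both cases. Under this conditioning the environments are independent, and environment $0$ contributes a factor of one.

*Environment 1.* Subtract $(\mu_X,0)$ from each sample, whiten by $C^{-1/2}$, and stack the samples. The two laws become $\mathcal N(\mu_Yu,I)$ and $\mathcal N(0,I+uu^\top)$, for a vector $u$ with $\|u\|^2=n(C^{-1})_{YY}\le2n$. They differ only along $u$. Writing $b=\|u\|$, their density ratio at coordinate $x$ in that direction is

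$$\sqrt{1+b^2}\,\exp\Bigl(-\frac{(x-\mu_Yb)^2}2+\frac{x^2}{2(1+b^2)}\Bigr)\le\sqrt{1+b^2}\;e^{\mu_Y^2/2}.$$

Since $|\mu_Y|=2|\Sigma_{AY}|\le1$, the ratio is at most $4\sqrt n$.

*Environments $e\ge2$.* We have $C=(I-B)^{-1}\Omega(I-B)^{-\top}$. The simulated mean therefore has the law obtained by shifting every variable $i$, including $Y$, by an independent $\mathcal N(0,\tau^2\Omega_{ii})$ amount.

For the analysis, apply the invertible map $\Omega^{-1/2}(I-B)$ to each sample. Under both laws, the resulting $d+1$ coordinate sequences are independent, and each covariate sequence has the same distribution under $P$ as under $Q$. The $Y$ sequence has law $\mathcal N(0,I_n)$ under $P$ and $\mathcal N(0,I_n+\tau^2\mathbf 1\mathbf 1^\top)$ under $Q$. The density ratio is at most $\sqrt{1+n\tau^2}$.

Multiplying the factors and using (2) gives

$$\frac{dP}{dQ}\le4\sqrt n\,(1+n\tau^2)^{M/2}\le4\cdot2^{cd/2}.\tag{10}$$

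The bound is uniform in the perturbation, so it also holds unconditionally.

Suppose an algorithm as in (b) exists, and threshold its output as in Lemma 10. Because (6) holds for every perturbation, the resulting set satisfies (7) with $P$-probability at least $2^{-cd}$. By (10), it does so with $Q$-probability at least $2^{-3cd/2}/4$.

The bits read by the algorithm can be sampled from $Q$, to total variation error $2^{-d}$, in time $Mn\operatorname{poly}(d)\le2^{cd}\operatorname{poly}(d)$. Take $c=c_0/2$. For large $d$, the whole procedure runs in time $O(2^{c_0d})$ and achieves (7) with probability at least $2^{-c_0d}$. This contradicts Lemma 9 and proves (b).

### C.3 Estimation from linearly many environments

For $e\ge2$, we have $\mu_e=\tau(I-B)^{-1}\Omega^{1/2}(g_e,0)$, with independent $g_e\sim\mathcal N(0,I_d)$. Write $\mu_{e,X}=\tau Rg_e$. The matrix $(I-B)^{-1}\Omega^{1/2}$ has smallest singular value at least $1/\sqrt2$, because $C\succeq I/2$. Also $\mu_{e,Y}=\beta^{*\top}\mu_{e,X}$, and $\|\beta^*\|\le1$ by (3) and (6). Hence, for every $g$,

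$$\|g\|^2/2\le\|Rg\|^2+(\beta^{*\top}Rg)^2\le2\|Rg\|^2.$$

Thus $R$ has smallest singular value at least $1/2$.

Let $H$ be the $2d\times d$ matrix with rows $\mu_{e,X}^\top$ for $e=2,\dots,2d+1$. Let $y=H\beta^*$ be the corresponding response means, and let $\hat H$ and $\hat y$ be their sample versions. With probability $1-e^{-\Omega(d)}$, the Gaussian singular value bound gives

$$s_{\min}(H)\ge0.15\,\tau\sqrt d,\qquad\|(\hat H-H,\ \hat y-y)\|=O(\sqrt{d/n}).$$

If $n\tau^2$ exceeds a sufficiently large constant, then $s_{\min}(\hat H)\ge0.1\,\tau\sqrt d$. The least squares estimate $\hat\beta=\hat H^+\hat y$ then satisfies

$$\|\hat\beta-\beta^*\|\le\frac{\|\hat y-\hat H\beta^*\|}{s_{\min}(\hat H)}=O\Bigl(\frac1{\sqrt{n\tau^2}}\Bigr).$$

This proves (c). ∎

## References

C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74, 2008.

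R. Chandrasekaran, S. N. Kabadi and K. G. Murty. Some NP-complete problems in linear programming. *Operations Research Letters*, 1, 1982.

W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

Y. Chen and P. Bühlmann. Domain adaptation under structural causal models. *Journal of Machine Learning Research*, 22, 2021.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 2002.

D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

J. Fan, C. Fang, Y. Gu and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 52, 2024.

U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

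U. Feige, M. Langberg and K. Nissim. On the hardness of approximating NP witnesses. *APPROX*, 2000.

M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12, 1962.

Y. Gu, C. Fang, Y. Xu, Z. Guo and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.

J. Peters, P. Bühlmann and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78, 2016.

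D. Rothenhäusler, P. Bühlmann and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics*, 47, 2019.

D. Rothenhäusler, N. Meinshausen, P. Bühlmann and J. Peters. Anchor regression: heterogeneous data meet causality. *Journal of the Royal Statistical Society B*, 83, 2021.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

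T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

Z. Wang, Y. Hu, P. Bühlmann and Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

J. Zhang, K. Shiragur and C. Uhler. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

X. Zhang, R. Mazumder and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
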